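# On the Optimal Margin of Continuous Rotation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that regresses 3D rotations outputs a vector in $\mathbb R^N$, which a fixed decoder turns into a rotation. When rotations are encoded continuously, topology forces the decoder to have singularities. We ask how far these can be kept from the valid codes. We define the *margin* of a representation as the Euclidean distance from its codes to the nearest singularity, divided by the radius of the smallest ball containing the codes. We determine the largest margin of a continuous representation of $SO(3)$ in every dimension where one exists. It is $1/3$ for $N=5$, it is $1/\sqrt2$ for $N=6,7,8$, and it is $\sqrt{2/3}$ for every $N\ge9$. No smoothness, linearity or equivariance is assumed. Thus the 6D Gram-Schmidt representation has optimal margin, and a seventh or eighth coordinate cannot improve it. The 9D SVD representation has optimal margin among all dimensions, and its set of codes is the only such set up to similarity. The stereographic 5D representation has margin below $0.172$, and we give a simple 5D replacement that attains $1/3$. For $SO(n)$, with $N$ unrestricted, the best margin tends to $1/\sqrt2$ as $n\to\infty$.

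## 1. Introduction

Zhou et al. [1] call a rotation representation continuous if the map from rotations to codes is continuous. They observe that this requires five dimensions for $SO(3)$, and they construct 5D and 6D examples. They also ask that the decoder be defined almost everywhere, since a network never outputs an exact code.

The exceptional set cannot be removed. A continuous decoder on all of $\mathbb R^N$ would make $SO(3)$ contractible. Passing to a continuous representation therefore moves the discontinuity away from the codes without eliminating it. How far can it be moved, and how does the answer depend on $N$?

We make this question precise in Section 3 and answer it in Section 4:

| Dimension $N$ | 5 | 6 | 7 | 8 | 9 or more |
|---|---|---|---|---|---|
| Largest margin | $1/3$ | $1/\sqrt2$ | $1/\sqrt2$ | $1/\sqrt2$ | $\sqrt{2/3}$ |

Above five dimensions, the optimum increases only at 6 and at 9, and there it is attained by the two representations in common use. The same constants limit decoders that need not be continuous anywhere. For a continuous encoder with codes in a unit ball, an output error of the size listed above can always cause a rotation error of at least $90^\circ$.

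We contribute: 1) sharp upper bounds on the margin for $SO(3)$ in all dimensions; 2) a new 5D representation with optimal margin; 3) a uniqueness theorem for the 9D representation; 4) the limiting value of the best margin for $SO(n)$. The longer proofs are in the appendices.

## 2. Related Work

**Rotation representations for learning.** Levinson et al. [2] decode a $3\times3$ matrix by SVD. They show that, to first order in Gaussian noise, its expected squared error is half that of Gram-Schmidt. Peretroukhin et al. [3] use a 10D symmetric matrix. Brégier [4], Geist et al. [5] and Choy [6] analyze the preimages and gradients of such decoders. These works compare particular representations, whereas we optimize over all continuous ones. Xiang and Li [7] use the Borsuk–Ulam theorem to show that three continuous quaternion predictors must somewhere all be wrong by $180^\circ$. Our Case 1 applies that theorem in the same way.

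**Submanifolds of a ball.** The 9D representation is the Veronese embedding of $\mathbb RP^3$. Petrunin [8] proved that the Veronese surface minimizes the maximal normal curvature $\kappa$ of $\mathbb RP^2$ in a unit ball. The simplex estimate in our Case 1 also appears there. Chow and Wan [9] proved $\kappa\ge\sqrt{3/2}$ for smooth immersions of $\mathbb RP^3$ in a unit ball, with equality only for the Veronese embedding. Duan and Tian [10] proved $\kappa\ge\sqrt2$ for nonspherical manifolds of codimension two.

These theorems bound the reach [11] of a smooth embedding, which is the distance up to which the nearest point is unique. For $\mathbb RP^3$ they give $\sqrt{2/3}$ in general and $1/\sqrt2$ in $\mathbb R^5$. They do not bound the margin, because a decoder need not choose the nearest code. Our bounds apply to all decoders and to nonsmooth embeddings. They also improve the bound on the reach in each of the dimensions 5 through 8. We do not bound curvature.

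**Topological methods.** The 5D embedding goes back to Hopf [12]. González [13] treats the obstruction to going below five dimensions with an Euler class defined from pairs of points. Turning paths in projective space into odd functions is familiar from Farber et al. [14]. Forcing affine dependence is the theme of work on regular maps, such as [15]. Appendix A counts zeros using the eigenbasis of a matrix with simple spectrum, a device also used by Musin [16]. Appendix C is a nonsmooth relative of the characterization of Veronese embeddings by their circular geodesics [17].

## 3. Definition of Margin

**Terminology.** All norms are Euclidean, so matrices carry the Frobenius norm. We write $R(p)$ for the rotation given by a unit quaternion $p\in S^3$. Recall that

$$\langle R(p),R(q)\rangle=4\langle p,q\rangle^2-1. \tag{1}$$

Two rotations are $180^\circ$ apart exactly when $\langle p,q\rangle=0$. For a map $g$ on $SO(3)$ we abbreviate $g(R(p))$ to $g(p)$.

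**Motivating example: the circle.** Encode a planar rotation as $(\cos\theta,\sin\theta)$ and decode by normalizing. The only singularity is the origin, at distance 1 from the codes. We could increase this distance by enlarging the circle, so the meaningful quantity is the ratio of the distance to the radius. Here the ratio is 1.

**Margin.** Following [1], a *continuous representation* in $\mathbb R^N$ is a pair $(f,g)$ with $g:SO(3)\to\mathbb R^N$ continuous and $f\circ g=\mathrm{id}$. We call $g$ the encoder, $f$ the decoder, and the points of $X=g(SO(3))$ the codes. Let

$$U_r=\{u\in\mathbb R^N:\operatorname{dist}(u,X)<r\}.$$

The *clearance* is the largest $r\ge0$ such that $f$ is defined and continuous on $U_r$. The *margin* is the clearance divided by the radius of the smallest closed ball containing $X$. The same definitions apply to $SO(n)$.

**Connection with neural networks.** Normalize the targets to lie in a unit ball. The margin is then the threshold below which no output error can reach a singularity of the decoder. Below it, the predicted rotation depends continuously on the output.

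**Connection with topology.** We use the decoder through the following object. A *polarity* is a continuous function $s:S^3\times S^3\to\mathbb R$ such that

$$s(p,q)=s(q,p)=-s(-p,q),\qquad s(p,p)>0.$$

We call $p$ and $q$ *polar* if $s(p,q)=0$. The standard polarity is $s_0(p,q)=\langle p,q\rangle$. Convex combinations of polarities are polarities.

**Lemma 1.** *If $(f,g)$ is a continuous representation and $f$ is continuous on $U_r$, with $r>0$, then there is a polarity whose polar pairs are exactly those with $|g(p)-g(q)|\ge2r$.*

*Proof.* If $|g(p)-g(q)|<2r$, the segment from $g(p)$ to $g(q)$ lies in $U_r$. The decoder maps it to a path from $R(p)$ to $R(q)$. The lift of this path to $S^3$ that starts at $p$ ends at $\varepsilon(p,q)q$, where $\varepsilon(p,q)=\pm1$.

By continuity and uniqueness of path lifting, $\varepsilon$ is locally constant, symmetric, odd in each variable, and equal to 1 on the diagonal. For these pairs put
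$$s(p,q)=\varepsilon(p,q)\,\bigl(2r-|g(p)-g(q)|\bigr),$$
and put $s(p,q)=0$ for all other pairs. ∎

## 4. Margin Analysis

Define

$$\rho_5=\tfrac13,\qquad \rho_6=\rho_7=\rho_8=\tfrac1{\sqrt2},\qquad \rho_N=\sqrt{\tfrac23}\quad(N\ge9).$$

**Theorem 1.** *Let $N\ge5$.*

*(a) The largest margin of a continuous representation of $SO(3)$ in $\mathbb R^N$ is $\rho_N$.*

*(b) Every continuous map from $SO(3)$ to the closed unit ball of $\mathbb R^N$ sends some two rotations that are $180^\circ$ apart to points at distance at most $2\rho_N$. This constant is sharp.*

*(c) A continuous encoder admits a decoder with margin $\sqrt{2/3}$ if and only if its set of codes is similar to $SO(3)\subset\mathbb R^{3\times3}$.*

In (b), the midpoint of the two codes is within $\rho_N$ of each. Whatever rotation a decoder assigns to it is at least $90^\circ$ from one of the two. This is the claim about arbitrary decoders made in the introduction.

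We prove the upper bounds in Section 4.1 and attain them in Section 4.2. Appendix C proves (c).

### 4.1 Upper Bounds

**Theorem 2.** *Let $N\ge5$, let $s$ be a polarity, and let $g$ be a continuous map from $SO(3)$ to the closed unit ball of $\mathbb R^N$. Then some polar pair satisfies $|g(p)-g(q)|\le2\rho_N$.*

Taking $s$ from Lemma 1 gives the upper bound in Theorem 1(a). Taking $s=s_0$ gives the bound in (b). The proof has three cases.

**Case 1: Nine or more dimensions.** Given any $p_1,p_2,p_3$, the odd map $q\mapsto(s(q,p_i))_{i=1}^3$ from $S^3$ to $\mathbb R^3$ has a zero, by the Borsuk–Ulam theorem. Hence any three or fewer points have a common polar point. In particular, there are four mutually polar points. Their codes $x_1,\dots,x_4$ satisfy

$$\sum_{i<j}|x_i-x_j|^2=4\sum_i|x_i|^2-\Bigl|\sum_ix_i\Bigr|^2\le16. \tag{2}$$

One of the six terms on the left is at most $8/3=(2\rho_9)^2$.

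**Case 2: Six, seven or eight dimensions.** Equality in Case 1 requires a regular tetrahedron. Below nine dimensions, one of the tetrahedra must collapse.

**Proposition 3.** *For every polarity and every continuous $g:SO(3)\to\mathbb R^8$, there are four mutually polar points whose codes lie in an affine plane.*

We prove this in Appendix A. For $N<8$ we apply it after padding with zeros. The plane meets the unit ball in a disk of radius at most 1. Measure the four codes from the center of this disk. Among four vectors in a plane, two have nonnegative inner product, so these two are at distance at most $\sqrt2=2\rho_8$.

**Case 3: Five dimensions.** Here two polar codes must lie on one ray from the origin, and we can impose one further condition on the inner code.

**Proposition 4.** *Let $s$ be a polarity, and let $g:SO(3)\to\mathbb R^5$ be continuous with $g(p)\ne g(q)$ for all polar pairs. For every continuous odd $h:S^3\to\mathbb R$, there are $p,q\in S^3$ and $\lambda\in[0,1]$ with*

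$$s(p,q)=0,\qquad g(p)=\lambda g(q),\qquad h(p)=0.$$

We prove this in Appendix B. Suppose that all polar pairs have codes more than $2/3$ apart. If some $p_0$ has $|g(p_0)|<1/3$, let $h=s(\cdot,p_0)$. Otherwise let $h=0$. In both cases $h(p)=0$ implies $|g(p)|\ge1/3$. The polar pair from Proposition 4 then satisfies

$$|g(p)-g(q)|=|g(q)|-|g(p)|\le\tfrac23,$$

a contradiction. This proves Theorem 2. ∎

### 4.2 Optimal Representations

By Section 4.1, it suffices to bound each margin below. Dimensions 7, 8 and $N>9$ are handled by appending zero coordinates that the decoder ignores.

**Case 4: The 6D representation.** Let $g_6(M)$ consist of the first two columns of $M$. The Gram-Schmidt decoder $f_{\rm GS}$ of [1] is continuous on $3\times2$ matrices of rank two. Both singular values of a code equal 1, so every matrix at distance less than 1 from a code has rank two. The codes have norm $\sqrt2$. The margin is therefore $1/\sqrt2$.

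**Case 5: The 9D representation.** Let $g_9(M)=M$, and decode to the nearest rotation, which is computed by SVD [2]. By (1), the assignment $R(p)\mapsto2pp^T-I/2$ extends to a linear isometry from $\mathbb R^{3\times3}$ onto the traceless symmetric $4\times4$ matrices. In these coordinates the nearest rotation is given by the top eigenvector.

The matrix $2pp^T-I/2+E$ has a gap between its two largest eigenvalues of at least

$$2-\bigl(\lambda_{\max}(E)-\lambda_{\min}(E)\bigr)\ge2-\sqrt2\,|E|.$$

So the decoder is continuous for $|E|<\sqrt2$. The codes have norm $\sqrt3$, and the margin is $\sqrt{2/3}$.

**Case 6: A new 5D representation.** As in [1], we store one entry of the first column in the length of the second. We use a different length function. If $a$ and $b$ are the first two columns of $M$, put

$$g_5(M)=\bigl(a_1,\ a_2,\ (2+a_3)\,b\bigr)\in\mathbb R^2\times\mathbb R^3. \tag{3}$$

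Then $|g_5(M)|^2=5+4a_3\le9$. To decode $(y,v)\in\mathbb R^2\times\mathbb R^3$, set $m=\max(|v|,1)$ and

$$\varphi(y,v)=\bigl[\,(y_1,y_2,m-2)^T,\ v/m\,\bigr],\qquad f_5=f_{\rm GS}\circ\varphi. \tag{4}$$

Since $2+a_3\ge1$, we have $\varphi\circ g_5=g_6$.

The continuous map $\varphi$ is 1-Lipschitz. On $|v|\le1$ it is an isometry. On $|v|\ge1$, writing $v=mb$, it pulls the Euclidean metric back to
$$|dy|^2+dm^2+|db|^2\le|dy|^2+dm^2+m^2|db|^2=|dy|^2+|dv|^2.$$
By Case 4, the clearance of $(f_5,g_5)$ is at least 1. The margin is therefore $1/3$, which completes the proof of Theorem 1(a).

**Sharpness in Theorem 1(b).** If $M$ and $M'$ are $180^\circ$ apart, then $|M-M'|^2=8$. The third column contributes at most 4, so

$$|g_5(M)-g_5(M')|\ge|g_6(M)-g_6(M')|\ge2.$$

Thus $g_5/3$, $g_6/\sqrt2$ and $g_9/\sqrt3$ map into the unit ball and keep all such pairs at least $2\rho_N$ apart.

**The stereographic 5D representation.** Written out, the 5D encoder of [1] is

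$$M\mapsto\Bigl(a_1,\ a_2,\ \bigl(a_3+\sqrt{1+a_3^2}\bigr)b\Bigr).$$

The rotations with $a=-e_3$ form a noncontractible loop, whose codes form a round circle of radius $\sqrt2-1$. No decoder can be continuous on the disk it bounds, so the clearance is at most $\sqrt2-1$. The rotations with $a=e_3$ give a circle of radius $\sqrt2+1$. For every decoder, the margin is thus at most
$$\frac{\sqrt2-1}{\sqrt2+1}=3-2\sqrt2<0.172.$$

**Reach.** Within the reach, the nearest point map is continuous [11], so it defines a decoder. Hence every subset of the unit ball of $\mathbb R^N$ homeomorphic to $\mathbb RP^3$ has reach at most $\rho_N$. This is sharp for $N\ge6$, by Case 5 and because a $3\times2$ matrix of rank two has a unique nearest orthonormal pair. We do not claim that the bound on the reach is sharp for $N=5$.

**Other groups: $SO(n)$.** The Gram-Schmidt representation of [1] in $n^2-n$ dimensions has clearance 1 and radius $\sqrt{n-1}$. Its margin tends to zero as $n$ grows. Appendix D shows that this decay can be avoided if the dimension is unrestricted.

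**Proposition 5.** *For $n\ge3$, the supremum of the margins of all continuous representations of $SO(n)$, in all dimensions, lies between $1/\sqrt2$ and $\sqrt{n/(2n-2)}$.*

## 5. Relation to Empirical Results

We report no new experiments, and the margin is a worst-case geometric quantity that does not by itself predict training error. It does order the existing representations as published experiments tend to. The stereographic 5D representation does worse than the 6D one on point clouds [1], and the 9D SVD representation often does better than the 6D one [2, 5]. Their margins are below $0.172$, about $0.707$, and about $0.816$.

Whether the representation (3)–(4) trains better than the stereographic one remains to be tested. Theorem 1 shows that no 5D design can reach even half the margin of the 6D representation.

## 6. Conclusion

We measured how far a continuous representation of 3D rotations can stay from the singularities of its decoder, and found the exact optimum in every dimension. The 6D and 9D representations are optimal, and no dimension between or beyond them adds anything. In five dimensions a new formula attains the optimum. The exact values for $SO(n)$ with $n\ge4$ remain open.

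## A. Proof that Four Polar Codes Are Coplanar in Eight Dimensions

Appendices A and B use the standard count of zeros modulo 2. Consider sections of a rank $d$ vector bundle over a $d$-manifold that have finitely many zeros, all nondegenerate. The parity of the number of zeros is unchanged by a homotopy whose total zero set is compact. On a closed manifold, this parity is the Stiefel–Whitney class $w_d$ evaluated on the fundamental class.

**The equations.** Let $\Sigma=\{c\in\mathbb R^4:\sum c_i=0,\ |c|=1\}$, a 2-sphere. On $(S^3)^4\times\Sigma$ define

$$F_{s,g}(p_1,\dots,p_4,c)=\Bigl(\bigl(s(p_i,p_j)\bigr)_{i<j},\ \sum_ic_i\,g(p_i)\Bigr)\in\mathbb R^6\times\mathbb R^8.$$

A zero gives four mutually polar points with affinely dependent codes. This is what Proposition 3 requires.

Let $\Gamma$ be the finite group generated by sign changes of the individual $p_i$, permutations of the pairs $(p_i,c_i)$, and $c\mapsto-c$. It acts freely on the open set $W$ where $p_i\ne\pm p_j$ for $i\ne j$. The map $F_{s,g}$ is equivariant for a linear action of $\Gamma$ on $\mathbb R^{14}$ that does not depend on $s$ or $g$. It is therefore a section of a fixed rank 14 bundle over the 14-manifold $W/\Gamma$.

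Interpolate linearly between any two choices of $(s,g)$. The total zero set in $(S^3)^4\times\Sigma\times[0,1]$ is compact. It lies in $W\times[0,1]$, because a polarity does not vanish at $(p,\pm p)$. It is thus enough to find one choice with exactly one orbit of zeros, all nondegenerate.

**The model.** Let $A=\operatorname{diag}(\alpha)$, where $\alpha\in\Sigma$ has distinct entries. In the 9D space of traceless symmetric matrices, let $\Pi$ be the orthogonal projection onto $A^\perp\cong\mathbb R^8$. Take $s=s_0$ and $g(p)=\Pi(pp^T-I/4)$.

At a zero, the $p_i$ are orthonormal. The matrix $\sum c_ip_ip_i^T$ is then traceless, has norm 1, and lies in the kernel of $\Pi$. So it equals $\pm A$. Since $A$ has simple spectrum, the zeros form the single orbit of $(e_1,\dots,e_4,\alpha)$.

The first six equations cut out $O(4)\times\Sigma$ transversally. A tangent vector to this manifold at our zero is a pair $(\Omega,\dot c)$, with $\Omega$ skew-symmetric and $\dot c$ orthogonal to both $\alpha$ and $(1,1,1,1)$. The derivative of the last eight equations sends it to

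$$\Omega A-A\Omega+\operatorname{diag}(\dot c)\in A^\perp.$$

The off-diagonal entries of this matrix are $(\alpha_j-\alpha_i)\Omega_{ij}$. The derivative is therefore injective between spaces of dimension 8, and the zero is nondegenerate. ∎

## B. Proof that Two Polar Codes Share a Ray in Five Dimensions

Let $P=\mathbb RP^3$, and let $L$ be the line bundle on $P$ whose sections are the odd functions on $S^3$. Let $L_1,L_2$ be its two pullbacks to $Y=P\times P$. For $\lambda\in[0,1]$,

$$\sigma_\lambda(p,q)=\bigl(s(p,q),\ g(p)-\lambda g(q),\ h(p)\bigr)$$

is a section of the rank 7 bundle $E=(L_1\otimes L_2)\oplus\mathbb R^5\oplus L_1$ over $Y$.

Suppose that Proposition 4 fails, so no $\sigma_\lambda$ has a zero. By compactness, this condition and the hypotheses survive small uniform perturbations that preserve the symmetries. We may therefore assume that $s,g,h$ are smooth.

Let $\sigma^0_\lambda$ be the corresponding family for the model $(s_0,g_5,h_0)$. Here $g_5$ is given by (3), and $h_0$ is a linear function chosen below. We will join the two families into a loop of sections with an odd number of zeros.

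**Step 1: The model family has exactly one zero, and it is nondegenerate.** Let $a,b$ be the first two columns of $R(p)$, and let $a',b'$ be those of $R(q)$. We solve the seven equations on $Y\times[0,1]$ in turn.

The three equations $(2+a_3)b=\lambda(2+a_3')b'$ say that $b=b'$ and $\lambda=(2+a_3)/(2+a_3')$. They are regular there, as one sees by varying $b'$ and $\lambda$.

On their solution set, $R(q)$ is $R(p)$ followed by a rotation about $b$ through some angle $\theta$. Thus $s_0=\pm\cos(\theta/2)$. This vanishes regularly at $\theta=\pi$, where $a'=-a$.

The other two coordinates of $g_5$ now give $(1+\lambda)(a_1,a_2)=0$. These equations vanish regularly at $a=\pm e_3$. The value $a=e_3$ gives $\lambda=3$ and is excluded. The value $a=-e_3$ gives $\lambda=1/3$.

Finally, the quaternions $p$ with $a=-e_3$ form a great circle. Choose $h_0$ not identically zero on this circle. It then vanishes there at exactly one pair $\pm p$, and does so regularly.

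**Step 2: The sections $\sigma_0^0$ and $\sigma_0$ are homotopic without zeros.** Every $p$ has a polar point, and $\sigma_0$ has no zero. Hence $(g,h)$ is a nowhere zero section of the rank 6 bundle $\mathbb R^5\oplus L$ over $P$. So is $(g_5,h_0)$. Since $\dim(P\times[0,1])=4<6$, a generic homotopy between them has no zero. Combine it with the linear homotopy from $s_0$ to $s$.

**Step 3: The sections $\sigma_1^0$ and $\sigma_1$ are homotopic with an even number of zeros, all nondegenerate.** Let $\Delta\subset Y$ be the diagonal, and let $B$ be the quotient of $Y\setminus\Delta$ by exchange of the factors. We use two line bundles on $B$, described by their sections as functions of $(p,q)$:

- Sections of $\xi$ are antisymmetric and even in each variable.
- Sections of $\ell$ are symmetric and odd in each variable.

Because $P$ is orientable and has odd dimension, the exchange reverses the orientation of $Y$. Therefore $w_1(TB)=w_1(\xi)$.

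Interpolate linearly from $\bigl(s_0,\ g_5(p)-g_5(q)\bigr)$ at $t=0$ to $\bigl(s,\ g(p)-g(q)\bigr)$ at $t=1$. This gives a section $\Phi$ of $\ell\oplus\xi^{\oplus5}$ over $B\times[0,1]$. It has no zeros near $\Delta$, because its first component is a polarity for every $t$. It has none at $t=0$ because $g_5$ is injective, and none at $t=1$ by the hypothesis on $g$.

Perturb $\Phi$ on a compact subset of $B\times(0,1)$ so that it is transverse to zero. Its zero set is then a closed curve $C$, possibly empty or disconnected, with normal bundle $\ell\oplus\xi^{\oplus5}$. The tangent bundle of $C$ is trivial. On $C$ we therefore have

$$w_1(\xi)=w_1(TB)=w_1(\ell)+5\,w_1(\xi),\qquad\text{so}\qquad w_1(\ell)|_C=0. \tag{5}$$

Let $\widehat C\subset Y\times(0,1)$ be the preimage of $C$, a double cover. Choose a smooth section $k$ of $L_1$ over $Y\times[0,1]$ that equals $h_0(p)$ at $t=0$ and $h(p)$ at $t=1$. For a generic choice, its zeros on $\widehat C$ are nondegenerate, and no two of them lie over the same point of $C$.

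The product $k(p,q,t)\,k(q,p,t)$ is a section of $\ell$ over $C$. Its zeros are nondegenerate and correspond bijectively to the zeros of $k$ on $\widehat C$. By (5), their number is even. Regard $\Phi$ as defined on $Y\times[0,1]$, where it is unchanged near $\Delta$. Then $(\Phi,k)$ is the required homotopy.

**Step 4: The contradiction.** Concatenate the four homotopies

$$\sigma_0^0\to\sigma_1^0\to\sigma_1\to\sigma_0\to\sigma_0^0.$$

They have one zero, an even number of zeros, no zeros, and no zeros, respectively. We obtain a section of the pullback of $E$ to $Y\times S^1$ with an odd number of zeros, all nondegenerate. But $w_7$ of this bundle vanishes, since it is pulled back from the 6-manifold $Y$. ∎

## C. Proof that the 9D Set of Codes Is Unique

Suppose first that the set of codes is similar to $SO(3)$. Then $g$ is a homeomorphism of $SO(3)$ followed by a similarity into $\mathbb R^N$. Project orthogonally onto the affine span of the codes, undo the similarity, decode as in Case 5, and undo the homeomorphism. This decoder has margin $\sqrt{2/3}$.

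Conversely, suppose that the codes lie in the unit ball and that $f$ is continuous on $U_r$, where $r=\sqrt{2/3}$. Let $s$ be the polarity of Lemma 1.

**Step 1: Polar quadruples are regular tetrahedra.** By Case 1, every set of at most three mutually polar points extends to a quadruple. Each of its six squared distances is at least $8/3$, so equality holds throughout (2). Its codes are thus unit vectors with sum zero and mutual distances $2r$.

It follows that all codes are unit vectors, and that $3\langle g(p),g(q)\rangle+1\ge0$, with equality exactly for polar pairs. Define

$$K(p,q)=\operatorname{sgn}s(p,q)\cdot\tfrac12\sqrt{3\langle g(p),g(q)\rangle+1}.$$

This function is continuous, symmetric and odd in each variable, and $K(p,p)=1$.

**Step 2: Lines are round circles.** For a polar pair $u,v$, call
$$\Lambda=\{p:s(p,u)=s(p,v)=0\}$$
a *line*. Every continuous odd function on $\Lambda$ has a zero. To see this, extend it to an odd function on $S^3$, and apply the Borsuk–Ulam theorem to it together with $s(\cdot,u)$ and $s(\cdot,v)$.

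Consequently, $f$ restricted to $g(\Lambda)$ has no continuous lift $\tilde f$ to $S^3$. Otherwise $p\mapsto\langle\tilde f(g(p)),p\rangle=\pm1$ would be odd with no zero.

Put $c=-(g(u)+g(v))/2$ and $Z=g(\Lambda)-c$. Completing $u,v,p$ to a quadruple shows that $Z=-Z$ and that all points of $Z$ have norm $r$. Let $V$ be the span of $Z$. There is $\delta>0$ such that every $y\in V$ has some $z\in Z$ with $\langle y,z\rangle\ge\delta|y|$. If $0<|y|<2\delta$, then $|y-z|<r$. Hence a small sphere $S\subset c+V$ centered at $c$ lies in $U_r$. Shrinking $g(\Lambda)$ radially into $S$ is a homotopy within $U_r$.

If $\dim V\ne2$, the components of $S$ are simply connected. If $\dim V=2$ and $Z$ is not a whole circle, the shrunken set lies in an arc of $S$. In either case $f$ lifts on the shrunken set. By homotopy lifting, it then lifts on $g(\Lambda)$, which is impossible.

So $g(\Lambda)$ is a round circle, and $\Lambda$ is its connected double cover. We can parametrize $\Lambda$ by a continuous curve $\gamma$ with

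$$\gamma(t+\pi)=-\gamma(t),\qquad g(\gamma(t))=c+r(\cos2t\;e+\sin2t\;e'),$$

where $e,e'$ are orthonormal.

**Step 3: $K$ is an inner product.** Fix $q$. The function $K(\gamma(t),q)^2$ is a nonnegative linear combination of $1$, $\cos2t$ and $\sin2t$, in the sense that its values are nonnegative. It has a zero $t_0$, because $K(\gamma(t),q)$ changes sign under $t\mapsto t+\pi$. It is therefore a multiple of $\sin^2(t-t_0)$. By continuity and the same sign rule, $K(\gamma(t),q)$ is a multiple of $\sin(t-t_0)$. Writing $K_p=K(p,\cdot)$, we obtain

$$K_{\gamma(t)}=\cos t\,K_{\gamma(0)}+\sin t\,K_{\gamma(\pi/2)}. \tag{6}$$

Any two points lie on a line: choose $u$ polar to both, and then $v$ polar to both and to $u$. By (6), the set $H=\{\tau K_p:\tau\in\mathbb R,\ p\in S^3\}$ is a vector space of functions.

The rule $\langle K_p,\phi\rangle=\phi(p)$ defines a symmetric bilinear form on $H$, since $K$ is symmetric. It is positive definite because $\langle\tau K_p,\tau K_p\rangle=\tau^2$. Its unit vectors are exactly the functions $K_p$.

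Orthonormal sets in $H$ come from mutually polar points. Four such points exist. Five do not, because no vector has inner product $-1/3$ with each of four vectors that sum to zero. Thus $H\cong\mathbb R^4$, and $\psi(p)=K_p$ maps $S^3$ onto its unit sphere. By the definition of $K$ and (1),

$$\langle g(p),g(q)\rangle=\tfrac13\bigl(4\langle\psi(p),\psi(q)\rangle^2-1\bigr)=\tfrac13\bigl\langle R(\psi(p)),R(\psi(q))\bigr\rangle.$$

Families of vectors with equal inner products are congruent. The set of codes is therefore congruent to $SO(3)/\sqrt3$. ∎

## D. Proof of the Bounds for $SO(n)$

**Upper bound.** Normalize the codes to the unit ball, and let $r$ be the clearance. Lemma 1 holds with the double cover $\mathrm{Spin}(n)$ in place of $S^3$. The Clifford product $p\mapsto p\,e_1$ is an odd map from $S^{n-1}$ to $\mathrm{Spin}(n)$. Applying the Borsuk–Ulam theorem repeatedly on $S^{n-1}$ gives $n$ codes at mutual distances at least $2r$. The identity (2) for $n$ points then gives $\binom n2\,4r^2\le n^2$, as required.

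**Lower bound.** Choose a finite partition of unity $(\phi_i)$ on $SO(n)$ whose supports have diameter less than $1/2$. For $\epsilon>0$, put

$$g(M)=\Bigl(\bigl(\sqrt{\phi_i(M)}\bigr)_i,\ \epsilon M\Bigr).$$

This map is continuous and injective, and its codes have norm $\sqrt{1+n\epsilon^2}$. If $|M-M'|\ge1/2$, then $|g(M)-g(M')|\ge\sqrt2$.

Let $r=1/\sqrt2$ and $u\in U_r$. The rotations $M$ with $|g(M)-u|<r$ are then at mutual distances less than $1/2$. Let $A(u)$ be their matrix average under Haar measure, with weight $r-|g(M)-u|$. It is continuous in $u$, and it is at distance less than $1/2$ from each of these rotations.

By the Tietze theorem, the map $g(M)\mapsto M-A(g(M))$ extends to a continuous map $T$ on the whole code space with $|T|\le1/2$. The matrix $A(u)+T(u)$ is at distance less than 1 from a rotation, so it has positive determinant. It equals $M$ when $u=g(M)$. Applying Gram-Schmidt to it gives a decoder that is continuous on $U_r$. The margin is at least $1/\sqrt{2(1+n\epsilon^2)}$, which tends to $1/\sqrt2$ as $\epsilon\to0$. ∎
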